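# Width Decides When Training Data Influence Can Be Captured in Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-specific leave-one-out influence (TSLOO) is the change in a validation loss when one example is dropped from one step of training. It is usually estimated by differentiating through the run, with guarantees that require a smooth loss. We study a two-layer ReLU network of width $m$ in dimension $d$, whose first layer is trained for a bounded time by one pass of weight-normalized SGD on the square loss. We assume Gaussian inputs, a smooth target with label noise, neurons that stay non-parallel, and a step size $\eta$ at least polylogarithmically below $1/d$, with $m$ and $1/\eta$ polynomial in $d$.

We prove that influence estimation has a threshold at $m\approx d$, up to logarithmic factors. Above it, a new rank-one *kink-corrected data value embedding*, computed from a single run, predicts TSLOO with an error that vanishes relative to the single-example scale $\eta\sqrt d$. It does so although the true change in the weights is $\sqrt d$ times larger than the embedding. Exact unrolled differentiation can retain a constant relative error in the same regime. Below the threshold, TSLOO is far larger than either estimate, and is asymptotically uncorrelated with every score built from the example, its position, the earlier data and the validation point.

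## 1 Introduction

**Trajectory-specific influence** asks what a particular training run would have produced had it skipped a particular example. Hara et al. (2019) estimate it by differentiating through the later updates. Wang et al. (2025) package that derivative as a *data value embedding*: one vector per example, whose inner product with a validation gradient is the influence score.

**The gap.** Both analyses assume a Lipschitz Hessian and bound the error in the weights. ReLU networks violate this assumption, because a tiny perturbation can switch a neuron on for a later example and so change an entire update. An absolute error bound is also informative only if it is smaller than the effect of one example. This leaves a basic question open: *in a ReLU network that learns features, when does an embedding predict what retraining would show?*

We answer it for two-layer networks under the assumptions of Section 2. Let $\tau$ be the training time remaining after the example is used. Its immediate effect on a random validation point has size $\eta\sqrt d$. Suppressing logarithms, we prove three results.

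1. **Wide networks admit an accurate embedding.** Its squared error, in units of $\eta^2d$, is at most $(1+d\tau^2)/m+\eta d+1/d$ (Theorem 3).
2. **The width requirement is necessary.** In the same units, TSLOO has second moment at least $(1+d\tau^2)/m$. Averaged over positions, the part explained by the example and its history has second moment at most $1$ (Theorem 4).
3. **Exact differentiation can have the wrong limit.** It omits curvature located at the ReLU kinks, and width does not remove the resulting bias (Theorem 6).

**Technical novelty.** A Taylor expansion in the Euclidean norm of the weights cannot give the first result, since the neurons move $\sqrt d$ times farther than the embedding predicts. We instead control the *operator norm* of the $d\times m$ matrix of weight differences. The large displacements are spread over many directions, so this norm is small. We show that the population dynamics are smooth in this norm, and that it controls both the network output and the correlations between neuron switches.

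**Temporal insight.** The bounds identify an attribution horizon $\tau\approx\sqrt{m/d}$. More recent examples are captured by the embedding. For older ones, TSLOO is dominated by the switches that their removal sets off.

## 2 Trajectory-Specific Leave-one-out Influence

Let $\sigma(u)=\max(u,0)$. The network and loss are
$$f_W(x)=\frac1m\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad \ell(W,z)=\tfrac12r^2,\qquad r=f_W(x)-y,$$
where $z=(x,y)$, the $a_j$ are fixed, and $W\in\mathbb R^{d\times m}$ has unit columns. Write $h_j=\langle w_j,x\rangle$ and call $s_j=\mathbf 1\{h_j>0\}$ the *gate* of neuron $j$. One step of weight-normalized SGD is
$$w_j\leftarrow\frac{w_j-\eta g_j}{\|w_j-\eta g_j\|},\qquad g_j=a_jr\,s_j\,(x-h_jw_j).\tag{1}$$
Starting from a fixed $W_0$, we process $z_0,\dots,z_{n-1}$ with $n=\lfloor T/\eta\rfloor$ and obtain $W_1,\dots,W_n$. This is the mean-field scaling, in which neurons can move a distance of order one.

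**Definition 1 (TSLOO; Hara et al., 2019; Wang et al., 2025).** Let $W'_t$ be the run that skips the example $z^*=z_{t_*}$ and is otherwise identical. Then
$$\mathrm{TSLOO}=\ell(W'_n,z^{\rm val})-\ell(W_n,z^{\rm val}).$$
The *lag* of $z^*$ is $\tau=\eta(n-1-t_*)$.

**Assumptions.** Fix $K\ge2$, $T>0$ and $\rho\in(0,1)$. Let $\bar g(W)=\mathbb E\,g(W,z)$. Let $U(\cdot)$, with columns $u_j$, solve $\dot U=-\bar g(U)$ with $U(0)=W_0$, and put $U_t=U(\eta t)$.

- **(A1) Data.** The $z_t$ and $z^{\rm val}$ are i.i.d., with $x\sim N(0,I_d)$ and $y=f^\star(x)+\zeta$. The noise $\zeta$ is an independent centered Gaussian with variance in $[1/K,K]$. The target is $K$-Lipschitz, and its Hermite components satisfy $\sum_k(1+k)^3\|f^\star_k\|_{L^2}\le K$.
- **(A2) Scale.** We have $1/K\le|a_j|\le K$, $m\le d^K$ and $d^{-K}\le\eta\le1/(d\log^{C_0}d)$. Both $C_0$ and $d$ are sufficiently large in terms of $K,T,\rho$.
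- **(A3) Separation.** $|\langle u_j,u_l\rangle|\le\rho$ on $[0,T]$ for all $j\ne l$.

Constants $c,C$ depend only on $K,T,\rho$. We write $A\lesssim B$ for $A\le C(\log d)^CB$. Expectations are over the data.

**Discussion.** (A1) covers every function of boundedly many orthonormal projections of $x$ whose derivatives of orders one to eight are bounded. (A3) concerns only the deterministic flow, and random initialization satisfies it for any fixed horizon.

**Proposition 2.** *Assume (A1) and (A2). Let the columns of $W_0$ be independent and uniform on the sphere, and let $m\ge m_0(K,T)$. Then (A3) holds for some $\rho=\rho(K,T)<1$, with probability tending to one as $d\to\infty$.*

The proof is in Appendix B.8.

**Related works (extended version in Appendix A).** The closest guarantees are those of Hara et al. (2019) and Wang et al. (2025). Ilyas and Engstrom (2025) compute the unrolled derivative exactly and restrict attention to smooth training procedures. Deng et al. (2026) find empirically that its error grows with the step size and the lag. Kwok et al. (2025) observe that tiny perturbations separate training runs and that width reduces this effect. We know of no earlier width threshold for TSLOO.

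## 3 Kink-Corrected Data Value Embedding

### 3.1 Preliminary: Unrolled Differentiation

Multiply the gradient at step $t_*$ by $1-\varepsilon$, and let $W_n(\varepsilon)$ be the final weights. The unrolled estimator is
$$\mathrm{Unroll}=\big\langle\nabla\ell(W_n,z^{\rm val}),\ \partial_\varepsilon W_n(0)\big\rangle .$$
The derivative exists almost surely. It is the quantity that the embedding of Wang et al. (2025) approximates. An infinitesimal perturbation switches no gate, so this derivative treats $\sigma''$ as zero.

### 3.2 The Embedding

Let $r_t,h_{t,j},s_{t,j}$ be the residual, pre-activations and gates at step $t$ of the actual run. Let $b_t=(a_js_{t,j})_{j\le m}$, and define the $m\times m$ matrix
$$\widehat B_t=\frac1m b_tb_t^\top+\operatorname{diag}\Big(a_jr_t\Big[\underbrace{\tfrac{\sqrt d}2\mathbf 1\{|h_{t,j}|\le d^{-1/2}\}}_{\text{kink term}}-\sigma(h_{t,j})\Big]\Big).$$
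The rank-one part is the Gauss–Newton interaction between neurons. The term $\sigma(h_{t,j})$ comes from normalization. The kink term uses examples that nearly switch a gate to estimate the average effect of actual switches.

With $c^*=r_{t_*}b_{t_*}$, define
$$\mathrm{Emb}(z^*)=\eta\,x^*\Big[(I-\eta\widehat B_{n-1})\cdots(I-\eta\widehat B_{t_*+1})\,c^*\Big]^\top,\qquad \widehat{\mathrm{TSLOO}}=\big\langle\nabla\ell(W_n,z^{\rm val}),\mathrm{Emb}(z^*)\big\rangle.\tag{2}$$

**Complexity analysis.** The embedding does not depend on the validation point. It has rank one, so it takes $d+m$ numbers to store, with no random projection. Each $\widehat B_t$ is diagonal plus rank one, so accumulating the product backward gives all embeddings in $O(m^2)$ operations per example. For one validation gradient, a backward vector recursion gives all scores in $O(d+m)$ operations per example.

## 4 The Width Threshold

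All results in this section assume (A1)–(A3).

### 4.1 Accuracy in Wide Networks

**Theorem 3.** *For every position $t_*$,*
$$\mathbb E\big(\mathrm{TSLOO}-\widehat{\mathrm{TSLOO}}\big)^2\ \lesssim\ \eta^2d\left(\frac{1+d\tau^2}{m}+\eta d+\frac1d\right).$$

The proof is in Appendix B.5.

### 4.2 Failure in Narrow Networks

**Theorem 4.**

*(a) For every position,*
$$\mathbb E\,\mathrm{TSLOO}^2\gtrsim\eta^2d\,\frac{1+d\tau^2}m,\qquad \mathbb E\,\widehat{\mathrm{TSLOO}}^2\lesssim\eta^2d .$$
*There is a constant $\tau_0>0$ such that, for $\tau\le\tau_0$, $\mathbb E\,\mathrm{TSLOO}^2$ equals $\eta^2d\,(1+d\tau^2/m)$ up to polylogarithmic factors.*

*(b) Let $t_*$ be uniformly random. Every square-integrable score $P=P(t_*,z_0,\dots,z_{t_*},z^{\rm val})$ satisfies*
$$\big(\mathbb E[P\cdot\mathrm{TSLOO}]\big)^2\lesssim\frac md\;\mathbb EP^2\;\mathbb E\,\mathrm{TSLOO}^2 .$$

The proof is in Appendix B.6. Dividing the bounds of the two theorems gives the threshold.

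**Corollary 5.** *Fix $\delta>0$, and let $\eta\le d^{-1-\delta}$ and $\delta\le\tau\le\tau_0$. As $d\to\infty$,*
$$\frac{\mathbb E(\mathrm{TSLOO}-\widehat{\mathrm{TSLOO}})^2}{\mathbb E\,\mathrm{TSLOO}^2}\longrightarrow\begin{cases}0&\text{if }m\ge d^{1+\delta},\\ 1&\text{if }m\le d^{1-\delta}.\end{cases}$$

**Interpretation.** The following heuristic explains the rates. If two copies of a neuron are at distance $X$, their gates disagree with probability of order $X$. Each disagreement adds about $\eta^2d$ to $X^2$, so $X$ grows to order $\eta d\tau$. These displacements are incoherent across neurons and contribute $\eta d\tau/\sqrt m$ to the output. The direct effect of the example is only $\eta\sqrt d$ per neuron, but it is coherent. The two contributions balance at $m=d\tau^2$.

### 4.3 Bias of Unrolled Differentiation

Define the kink curvatures along the flow by
$$\kappa_{t,j}=\frac{a_j}{\sqrt{2\pi}}\,\mathbb E\big[f_{U_t}(x)-y\ \big|\ \langle u_{t,j},x\rangle=0\big],\qquad\bar\kappa_t=\frac1m\sum_ja_j^2\kappa_{t,j}.$$

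**Theorem 6.** *We always have $\mathbb E\,\mathrm{Unroll}^2\lesssim\eta^2d$. If $m\ge d^{1+\delta}$ and $\eta\le d^{-1-\delta}$ for a fixed $\delta>0$, then $\|\mathrm{TSLOO}\|_{L^2}\le C\eta\sqrt d$ for large $d$, and*
$$\|\mathrm{TSLOO}-\mathrm{Unroll}\|_{L^2}\ge\eta\sqrt d\,\Big(c\,\Big|\eta\sum_{t_*<t<n}\bar\kappa_t\Big|-C\tau^2-o(1)\Big).$$

The proof is in Appendix B.7. For example, if all $a_j=1$ and $f^\star\le0$, then $\bar\kappa_t\ge(1-1/m)\sqrt{1-\rho^2}/(2\pi)$. At any sufficiently small fixed lag, the relative error of unrolling then stays bounded away from zero, while that of (2) vanishes.

## 5 Conclusion and Limitations

In this model, width determines whether an embedding captures trajectory-specific influence. The weights need not respond linearly to the removal of an example. It is enough that the nonlinear response averages out over neurons, provided the embedding includes the kink curvature.

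**Limitations.** The results cover one trained layer, Gaussian inputs, the square loss, batch size one and a single pass. The threshold is located only up to logarithms, and step sizes of exact order $1/d$ are excluded. Theorem 3 holds at every lag up to $T$, but we convert it to a relative error only for $\tau\le\tau_0$. Theorem 4(b) does not restrict methods that use the later examples to reconstruct individual switches, as retraining does.

**Potential future work.** Hidden layers of deep networks often have comparable width and fan-in, which is the critical ratio here. Finding the effective dimension that replaces $d$ for such layers is a natural next problem.

## Appendix A: Extended Related Works

**Nonsmooth training.** Bassily et al. (2020) show that nonsmoothness makes SGD much less stable on worst-case convex problems. Lemma 11 rests on a related accumulation of nearly orthogonal kicks. Li et al. (2026) study the sensitivity of hard-ReLU gradient descent to perturbations of finite size.

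**Boundary terms.** That pathwise derivatives miss boundary contributions is classical in perturbation analysis (Gong and Ho, 1987). Our kink term is a kernel estimate of the type used for the Hessian in quantile regression (Powell, 1991).

**Mean-field analysis.** Spherical online SGD is a standard model (Ben Arous et al., 2021). Comparison with a population flow is also standard (Mei et al., 2019). Its error includes a term of order $\sqrt{\eta d}$, which exceeds the effect of one example by a factor $\eta^{-1/2}$. Glasgow et al. (2025) split the linearized dynamics into single-neuron and interaction terms, as we also do in Lemma 7.

## Appendix B: Proof Details

### B.1 Conventions

Set
$$\gamma=\eta d,\quad S=\eta\sqrt d,\quad D=S+\gamma\tau,\quad N=D/\sqrt m,\quad \chi=\eta+\gamma S,\quad \epsilon=N+S(\sqrt\gamma+d^{-1/2}).$$
Then $S^2=\eta\gamma$, $D\le C\gamma$ and $\chi\le\epsilon$. Theorem 3 asserts an $L^2$ error $\lesssim\epsilon$. No hidden logarithmic exponent depends on $C_0$. We choose $C_0$ last, so that every quantity $\lesssim\sqrt\gamma+d^{-1/2}$ is $o(1)$.

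For a $d\times m$ matrix $Z$ with columns $Z_j$, let $\|Z\|$ be its operator norm and $|Z|=\max_j\|Z_j\|$. Put
$$\|Z\|_*=\|Z\|/\sqrt m\ \le\ \|Z\|_F/\sqrt m\ \le\ |Z|.$$
Tensors carry the Frobenius norm. We write $\mathbb E_t$ for expectation given $z_0,\dots,z_{t-1}$.

**Truncation.** An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/d$. By Gaussian concentration, a fresh sample satisfies w.o.p.
$$d/2\le\|x\|^2\le2d,\qquad|y|\lesssim1,\qquad\|Mx\|\lesssim\|M\|_F,$$
for any polynomially many matrices $M$ fixed in advance. In particular $|r|,|h_j|\lesssim1$. We use w.o.p. bounds inside expectations of variables with polynomially bounded moments, and to truncate and recenter martingale increments. Additive errors $O(d^{-10K})$ are below every scale above and are omitted.

**Freedman's inequality** (Tropp, 2011). Let $X_t$ be $d_1\times d_2$ martingale differences with $\|X_t\|\le R$. Suppose $\|\sum\mathbb E_tX_tX_t^\top\|$ and $\|\sum\mathbb E_tX_t^\top X_t\|$ are at most $v$. Then
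$$\Pr\Big(\max_k\Big\|\sum_{t\le k}X_t\Big\|\ge u\Big)\le(d_1+d_2)\exp\Big(-\frac{u^2/2}{v+Ru/3}\Big).$$
In our dimensions, all partial sums are therefore $\lesssim\sqrt v+R$ w.o.p.

**Two matrix inequalities.** Let $A_j$ be tensors of a common shape, and let $A[v]$ denote the contraction of one index of a tensor $A$ with $v$. The inequality $\|MM'\|_F\le\|M\|\|M'\|_F$ gives
$$\Big\|\sum_jZ_j\otimes A_j\Big\|^2\le\|Z\|^2\sum_j\|A_j\|^2,\qquad\sum_j\|A[Z_j]\|^2\le\|Z\|^2\|A\|^2.\tag{3}$$

### B.2 The Population Update

Let $\mathrm{he}_k$ be the orthonormal Hermite polynomials. Let $\mathbf H_k(x)$ be the Hermite tensors, so that $\langle w^{\otimes k},\mathbf H_k(x)\rangle=\mathrm{he}_k(\langle w,x\rangle)$ for unit $w$. The map $A\mapsto\langle A,\mathbf H_k\rangle$ is an isometry from symmetric tensors into $L^2$.

Write $\sigma=\sum\sigma_k\mathrm{he}_k$ and $f^\star=\sum\langle T_k,\mathbf H_k\rangle$. For even $k\ge2$, $\sigma_k^2=((k-3)!!)^2/(2\pi k!)\ge ck^{-5/2}$. Define
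$$\mathcal K(q)=\sum_k\sigma_k^2q^k,\qquad F(w)=\sum_k\sigma_k\langle T_k,w^{\otimes k}\rangle\quad(\|w\|\le1).$$
Here $\mathcal K$ is the arc-cosine kernel (Cho and Saul, 2009), with $\mathcal K'(q)=\frac14+\frac{\arcsin q}{2\pi}$.

The vector $\bar g_j/a_j$ is the spherical gradient at $w_j$ of $w\mapsto\mathbb E[r\sigma(\langle w,x\rangle)]$, with $r$ held fixed. Neuron $j$'s own contribution to this gradient is zero. With $q_{jl}=\langle w_j,w_l\rangle$ and $P_j=I-w_jw_j^\top$, we get
$$\bar g_j(W)=a_jP_jG_j,\qquad G_j=\frac1m\sum_{l\ne j}a_l\mathcal K'(q_{jl})w_l-\nabla F(w_j).\tag{4}$$
We use (4) to extend $\bar g$ to the convex set
$$\mathcal D_t=\{W:\ |W|\le1,\ |W-U_t|\le(1-\rho)/4\}.$$
For $W,V\in\mathcal D_t$ and $j\ne l$, we have $|\langle w_j,v_l\rangle|\le\bar\rho:=(1+\rho)/2$. Let $H(W)$ be the derivative of $\bar g$.

Call a linear map on $d\times m$ matrices *regular with bulk* $A\in\mathbb R^{m\times m}$ if its $d\times d$ blocks are $A_{jl}I+E_{jl}$ with
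$$|A_{jl}|+\|E_{jl}\|_F\le C(\mathbf 1_{j=l}+1/m).$$
By row and column sums, such a map is bounded for $\|\cdot\|_F$, for $|\cdot|$, and for the average column norm. Composing two regular maps multiplies their bulks, and multiplies their constants up to a factor $3$.

**Lemma 7.** *For $W,V\in\mathcal D_t$, the map $H(W)$ is regular with bulk*
$$B_{jl}(W)=\frac{a_ja_l}m\mathcal K'(q_{jl})\quad(j\ne l),\qquad B_{jj}(W)=-a_j\langle w_j,G_j\rangle .$$
*Moreover $\|B(W)-B(V)\|\le C|W-V|$, and*
$$\|H(W)Z\|\le C\|Z\|,\qquad\|(H(W)-H(V))Z\|\le C|W-V|\,\|Z\|.$$

*Proof.* Differentiating (4) gives $(H(W)Z)_j=\sum_lB_{jl}Z_l+a_je_j$, where
$$\begin{aligned}e_j={}&P_j\Big[\frac1m\sum_{l\ne j}a_l\mathcal K''(q_{jl})\big(\langle Z_j,w_l\rangle+\langle Z_l,w_j\rangle\big)w_l-\nabla^2F(w_j)Z_j\Big]\\&-w_j\Big[\frac1m\sum_{l\ne j}a_l\mathcal K'(q_{jl})\langle Z_l,w_j\rangle+\langle Z_j,G_j\rangle\Big].\end{aligned}$$
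The first three derivatives of $\mathcal K$ are bounded on $[-\bar\rho,\bar\rho]$, and $\|\nabla^2F\|_F\le\sum k^2\|T_k\|\le K$. All other terms in $e_j$ have rank-one blocks. This proves regularity. The bounds on $\|B(W)\|$ and $\|B(W)-B(V)\|$ follow from row and column sums, and they handle the bulk part $ZB^\top$.

For the remaining part,
$$\|e_j\|\le\frac Cm\sum_l\big(|\langle Z_j,w_l\rangle|+|\langle Z_l,w_j\rangle|\big)+C\sum_{k\ge1}k^2\|T_k[Z_j]\|.$$
Minkowski's inequality and (3) give $(\sum_j\|e_j\|^2)^{1/2}\le C\|Z\|$.

To compare $W$ with $V$, change one factor of each term at a time. If that factor is the vector paired with a column of $Z$, apply (3) to $w_l-v_l$ or $w_j-v_j$. Otherwise the preceding bound gains a factor $C|W-V|$, with $k^3$ in place of $k^2$. ∎

Define the deterministic propagators
$$\Phi_t=(I-\eta H(U_{n-1}))\cdots(I-\eta H(U_{t+1})).$$
By Lemma 7 they are bounded for $\|\cdot\|_*$. Expanding the product shows that they are regular, with bulk $\Psi_t=(I-\eta B(U_{n-1}))\cdots(I-\eta B(U_{t+1}))$. Write $\Psi=\Psi_{t_*}$.

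### B.3 Gate Switches and the Network Output

Fix an even $L\le C\log d$ with $\bar\rho^L\le d^{-20K}$, and put $p=\sum_{k\le L}\sigma_k\mathrm{he}_k$. With $u_j$ the columns of $U_n$, define
$$(\mathcal JZ)(x)=\frac1m\sum_ja_j\big[p'(\langle u_j,x\rangle)\langle Z_j,x\rangle-p''(\langle u_j,x\rangle)\langle Z_j,u_j\rangle\big].\tag{5}$$
This is the derivative at $U_n$ of $W\mapsto\frac1m\sum_ja_j\sum_{k\le L}\sigma_k\langle w_j^{\otimes k},\mathbf H_k\rangle$. To check this, use homogeneity in $w_j$ and $k\,\mathrm{he}_k(u)=u\,\mathrm{he}_k'(u)-\mathrm{he}_k''(u)$.

**Lemma 8.** *Let $W,W'\in\mathcal D_t$ have unit columns. Put $\Delta=W'-W$, $\psi_j=s'_j-s_j$ and $\varphi_j=a_j(r's'_j-rs_j)$. For a fresh sample and fixed $v\in\mathbb R^m$:*

*(a) $\mathbb E\langle v,\psi\rangle^2\lesssim(|\Delta|+\|\Delta\|^2)\|v\|^2$.*

*(b) $\mathbb E(\sum_j|v_j\psi_j|)^2\lesssim(|\Delta|+m|\Delta|^2)\|v\|^2$.*

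*(c) $\|\Delta\|_F/m\lesssim\|f_{W'}-f_W\|_{L^2}\lesssim\|\Delta\|_*$.*

*(d) $\|\mathcal JZ\|_{L^2}\lesssim\|Z\|_*$ for every $Z$. If $t=n$ and $|W-U_n|,|W'-U_n|\le\alpha$, then*
$$\|f_{W'}-f_W-\mathcal J\Delta\|_{L^2}\lesssim\alpha\|\Delta\|_*+|\Delta|/\sqrt m .$$
*Parts (a) and (b) also hold with $\varphi$ in place of $\psi$.*

*Proof.* The switch probability $\mathbb E\psi_j^2$ is the angle between $w_j$ and $w'_j$ divided by $\pi$. It is thus comparable to $\|\Delta_j\|$.

*Low degrees.* Telescope $w_j'^{\otimes k}-w_j^{\otimes k}$ into $k$ terms. Up to the order of the factors, each is $\Delta_j$ tensored with a unit tensor. By (3),
$$\Big\|\sum_jv_j(w_j'^{\otimes k}-w_j^{\otimes k})\Big\|\le k\|\Delta\|\|v\|.$$
This bounds degrees $k\le L$ in (a) and in the upper bound of (c). The same argument bounds $\mathcal JZ$. Subtracting $\mathcal J\Delta$ replaces each unit tensor by its difference from $u_j^{\otimes(k-1)}$, which has norm at most $k\alpha$. This gives the term $\alpha\|\Delta\|_*$ in (d).

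*High degrees.* In degrees at least $L$, contributions of different neurons have inner products $O(\bar\rho^L)$, so only diagonal terms matter. In (a) these total at most $|\Delta|\|v\|^2$. For $f_{W'}-f_W$ they total at most $C|\Delta|^2/m\le C\|\Delta\|_*^2$, since $\sigma$ is Lipschitz. This completes (a), (d) and the upper bound in (c).

For the lower bound in (c), keep only degree $L$. We have $\sigma_L^2\gtrsim1$ and
$$\|w_j'^{\otimes L}-w_j^{\otimes L}\|^2=2(1-\langle w_j,w'_j\rangle^L)\ge\|\Delta_j\|^2.$$

For (b), a switch requires $|h_j|\le|\langle\Delta_j,x\rangle|\lesssim|\Delta|$. For $j\ne l$ the pair $(h_j,h_l)$ has bounded density, so $\mathbb E|\psi_j\psi_l|\lesssim|\Delta|^2$.

Finally, $\varphi_j=a_j[r\psi_j+(r'-r)s'_j]$. To bound the second term, use (c) for part (a) and $|r'-r|\lesssim|\Delta|$ for part (b). ∎

### B.4 Bounds along the Two Runs

Since $g_j\perp w_j$, the denominator in (1) is $(1+\eta^2\|g_j\|^2)^{1/2}$. Expanding it gives
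$$w_j^+=w_j-\eta a_jrs_jx+\eta\omega_jw_j+\text{error},\qquad\omega_j=a_jr\sigma(h_j)-\tfrac\eta2a_j^2r^2s_j\|x\|^2.\tag{6}$$
W.o.p., $|\omega_j|\lesssim1$ and the error has norm $\lesssim\eta^2+\eta^3d^{3/2}=\eta\chi$.

Let $\Delta_t=W'_t-W_t$. By (6),
$$|\Delta_{t_*+1}-\eta x^*c^{*\top}|\lesssim\eta.\tag{7}$$
For $t>t_*$,
$$\Delta_{t+1}=\Delta_t-\eta[\bar g(W'_t)-\bar g(W_t)]-\eta\xi_t+\eta\mu_t+\eta R_t.\tag{8}$$
Here $\xi_t=x_t\varphi_t^\top-\mathbb E_t[x_t\varphi_t^\top]$, and $\mu_t$ is the centered version of the matrix with columns $\omega'_jw'_j-\omega_jw_j$. Up to an error $\lesssim\chi$, column $j$ of $R_t$ is
$$-\tfrac\eta2a_j^2\Big(\mathbb E_t[\|x\|^2r'^2s'_j]\,\Delta_j+\mathbb E_t[\|x\|^2(r'^2-r^2)s'_j]\,w_j+\mathbb E_t[\|x\|^2r^2\psi_j]\,w_j\Big).$$
While both runs lie in $\mathcal D_t$, we therefore have
$$\|R_{t,j}\|\lesssim\chi+\gamma\Big(\|\Delta_{t,j}\|+\frac1m\sum_l\|\Delta_{t,l}\|\Big),\qquad\|R_t\|_*\lesssim\chi+\gamma\Big(\|\Delta_t\|_*+\sqrt{|\Delta_t|/m}\Big).\tag{9}$$
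In the second bound, the first of the three terms is $\Delta_t$ times a diagonal matrix, and the second is controlled by Lemma 8(c). The third is bounded in Frobenius norm by the dual form of Lemma 8(a):
$$\sum_j(\mathbb E[Y\psi_j])^2\lesssim(|\Delta|+\|\Delta\|^2)\,\mathbb EY^2.$$
The switch probabilities also give
$$\mathbb E_t\varphi_{t,j}^2\lesssim|\Delta_t|,\qquad\mathbb E_t\|\mu_{t,j}\|^2\lesssim|\Delta_t|^2+\gamma^2|\Delta_t|.\tag{10}$$

**Lemma 9.** *Put $\tau_t=\eta(t-t_*-1)$ and $D_t=S+\gamma\tau_t$. W.o.p., (a) holds for all $t\le n$, and (b) and (c) hold for all $t_*<t\le n$:*

*(a) $|W_t-U_t|+|W'_t-U_t|\lesssim\sqrt\gamma$.*

*(b) $|\Delta_t|\lesssim D_t$.*

*(c) $\|\Delta_t\|_*\lesssim S+N$.*

*Proof.* Every use of Gronwall's inequality below relies on Lemma 7, whose constants contain no logarithms.

(a) Stop a run when it leaves $\mathcal D_t$. In each column, the gradient noise has total variance $\lesssim n\eta^2d\le T\gamma$ and increments $\lesssim S$. Normalization contributes $\lesssim\gamma$ in total. Discretization of the flow and the skipped step contribute $O(\eta)$. Freedman and Gronwall give the bound, which also shows that the run is not stopped.

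(b) By a union bound over end times, it suffices to treat the end time $n$. Stop when $|\Delta_t|>\Lambda D$, for a parameter $\Lambda\ge1$. By (10), the martingale terms in each column of (8) sum to $\lesssim\sqrt{\gamma\tau\Lambda D}+S\le2\sqrt\Lambda D$. Then (7), (9) and Gronwall give $|\Delta_t|\lesssim\sqrt\Lambda D$ up to and including the stopping time. A sufficiently large polylogarithmic $\Lambda$ rules out stopping.

(c) Stop when (a) or (b) fails, or when $\|\Delta_t\|_*>\Lambda(S+N)$. Before that time, (10) and Lemma 8(a) give
$$\|\mathbb E_t\xi_t\xi_t^\top\|\lesssim mD,\qquad\|\mathbb E_t\xi_t^\top\xi_t\|\lesssim d\big(D+m\Lambda^2(S+N)^2\big),\qquad\|\xi_t\|\lesssim\sqrt{dm}.$$
By Freedman's inequality, the partial sums of $\eta\xi_t$ have $*$-norm
$$\lesssim\sqrt{\eta\tau D}+\sqrt{\gamma\tau D/m}+\sqrt\gamma\,\Lambda(S+N)+S\ \lesssim\ (1+\sqrt\gamma\Lambda)(S+N).$$
The partial sums of $\eta\mu_t$ have columns $\lesssim\sqrt\eta\,\gamma+\eta\lesssim S$. Those of $\eta R_t$ have $*$-norm $\lesssim(1+\gamma\Lambda)(S+N)$, by (9) and $\gamma\tau\sqrt{D/m}\le N$.

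Gronwall's inequality in the norm $\|\cdot\|_*$ now yields $\|\Delta_t\|_*\lesssim(1+\sqrt\gamma\Lambda)(S+N)$. Choose $\Lambda$ to be four times the hidden factor. For large $C_0$ the bound is below $\Lambda(S+N)$, so stopping does not occur. ∎

We also need an estimate for products of random matrices.

**Lemma 10.** *In a Euclidean space, let $y_{t+1}=(I-\eta\widehat M_t)y_t$ and $\bar y_{t+1}=(I-\eta M_t)\bar y_t$. Both start at time $t_*+1$ from a vector $y$ that is determined by the past and has polynomially bounded moments. Suppose that $M_t$ is deterministic, that $\widehat M_t$ is determined by $z_0,\dots,z_t$, and that*
$$\|M_t\|,\ \|\mathbb E_t\widehat M_t\|\le C,\qquad\eta\,\mathbb E_t\|\widehat M_tv\|^2\le C\gamma\|v\|^2\quad\text{for all }v .$$
*If $\|\mathbb E_t\widehat M_t-M_t\|\le\alpha$ for all $t$ w.o.p., then $\mathbb E\|y_n-\bar y_n\|^2\le C(\alpha^2+\gamma)\,\mathbb E\|y\|^2$.*

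*Proof.* Let $e_t=y_t-\bar y_t$. Splitting $e_{t+1}$ into its conditional mean and its fluctuation gives
$$\mathbb E_t\|e_{t+1}\|^2\le(1+C\eta)\|e_t\|^2+C\eta\big(\|\mathbb E_t\widehat M_t-M_t\|^2+\gamma\big)\|\bar y_t\|^2.$$
Use $\|\bar y_t\|\le C\|y\|$ and iterate. ∎

### B.5 Proof of Theorem 3

For a deterministic $m\times m$ matrix $A$, set
$$Q(A)=\big\langle\nabla\ell(U_n,z^{\rm val}),\ \eta x^*(Ac^*)^\top\big\rangle .$$
Write $X\approx Y$ if $\|X-Y\|_{L^2}\lesssim\epsilon$. We prove
$$\mathrm{TSLOO}\approx Q(\Psi)\approx\widehat{\mathrm{TSLOO}}.\tag{11}$$
Functions of $x$ are evaluated at $x^{\rm val}$, and $\bar r=f_{U_n}(x^{\rm val})-y^{\rm val}$.

**Step 1: linearize the output.** We have $\mathrm{TSLOO}=\frac12(r+r')(f_{W'_n}-f_{W_n})$, where $r,r'$ are the validation residuals of the two runs. Each differs from $\bar r$ by $\lesssim\sqrt\gamma$. Lemmas 8(c,d) and 9 give $\mathrm{TSLOO}\approx\bar r\,\mathcal J\Delta_n$.

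**Step 2: linearize the dynamics.** By Lemmas 7 and 9,
$$\|\bar g(W'_t)-\bar g(W_t)-H(U_t)\Delta_t\|_*\lesssim\sqrt\gamma\,(S+N).$$
Unrolling (8) therefore gives
$$\Delta_n=\Phi_{t_*}\Delta_{t_*+1}-\eta\sum_{t>t_*}\Phi_t\xi_t+\mathcal R,\qquad\mathbb E\|\mathcal R\|_*^2\lesssim\epsilon^2.$$
Here the terms $R_t$ are bounded using (9) and $\gamma\tau\sqrt{D/m}\le N$. For the terms $\mu_t$, orthogonality of martingale differences and (10) give
$$\frac1m\mathbb E\Big\|\eta\sum_t\Phi_t\mu_t\Big\|_F^2\lesssim\eta\gamma^2=\gamma S^2.$$
By Lemma 8(d), $\mathcal J\mathcal R\approx0$.

**Step 3: the switches average out.** By (5),
$$\mathcal JZ=\big\langle x^{\rm val}v^\top+U_n\operatorname{diag}(\tilde v),\,Z\big\rangle,$$
where $v_j=a_jp'(\langle u_j,x^{\rm val}\rangle)/m$ and $\tilde v_j=-a_jp''(\langle u_j,x^{\rm val}\rangle)/m$. Since $\|p'\|_{L^2}\le1$ and $\|p''\|_{L^2}\le\sqrt L$, we have $\mathbb E(\|v\|^2+\|\tilde v\|^2)\le CL/m$.

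The map $\Phi_t$ is deterministic and regular, so its blocks satisfy $\|E_{jl}^\top x^{\rm val}\|\lesssim\mathbf 1_{j=l}+1/m$. It follows that
$$\mathcal J\Phi_tZ=\big\langle x^{\rm val}(\Psi_t^\top v)^\top+\Gamma_t,\ Z\big\rangle,\qquad\|\Gamma_t\|_F\lesssim\|v\|+\|\tilde v\|,$$
where $\Gamma_t$ depends only on $x^{\rm val}$. As $x_t$ is independent of $x^{\rm val}$, w.o.p.
$$|\mathcal J\Phi_t(x_t\varphi_t^\top)|\lesssim\sqrt d\,|\langle\Psi_t^\top v,\varphi_t\rangle|+\sum_j\|\Gamma_{t,j}\|\,|\varphi_{t,j}|.$$
Condition on $x^{\rm val}$ and apply Lemma 8(a,b), then average over $x^{\rm val}$. Martingale orthogonality and Lemma 9 give
$$\mathbb E\Big(\eta\sum_t\mathcal J\Phi_t\xi_t\Big)^2\lesssim\frac{\eta\tau}m\Big[d\big(D+m(S+N)^2\big)+D+mD^2\Big]\lesssim N^2+\gamma S^2\le\epsilon^2.$$

**Step 4: identify the signal.** By (7) and regularity, $\Phi_{t_*}\Delta_{t_*+1}$ differs from $\eta x^*\bar c^\top$ by columns $\lesssim\eta$. Here $\bar c=\Psi c^*$ has entries $\lesssim1$.

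In $\mathcal J(\eta x^*\bar c^\top)$, the $p''$ term has $L^2$ norm $\lesssim\eta$, because $|\langle x^*,u_j\rangle|\lesssim1$. The function $\sigma'-p'$ has only degrees at least $L$, in which different neurons are orthogonal up to negligible errors. Hence replacing $p'$ by $\sigma'$ costs $\lesssim S/\sqrt m\le N$. Steps 1–4 prove $\mathrm{TSLOO}\approx Q(\Psi)$.

**Step 5: estimate the propagator.** For $j\ne l$ we have $\mathbb E[s_js_l]=\mathcal K'(q_{jl})$. Thus $\mathbb E_t\widehat B_t$ and $B(W_t)$ agree off the diagonal.

For the diagonal, let $\phi(u)=\mathbb E_t[r\mid h_j=u]$. This function is $C$-Lipschitz, with Hermite coefficients
$$\phi_k=\frac{\sigma_k}m\sum_la_lq_{jl}^k-\langle T_k,w_j^{\otimes k}\rangle.$$
Integration by parts on the half-line gives
$$\mathbb E_t[r\sigma(h_j)]-\frac{\phi(0)}{\sqrt{2\pi}}=\mathbb E[\phi'\sigma']=\sum_kk\phi_k\sigma_k=\langle w_j,G_j\rangle+\frac{a_j}{2m}.$$
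Therefore
$$B_{jj}=\frac{a_j^2}{2m}-a_j\mathbb E_t[r\sigma(h_j)]+\frac{a_j\phi(0)}{\sqrt{2\pi}}.\tag{12}$$
The kink term estimates the last summand with bias $O(d^{-1/2})$. Lemmas 7 and 9(a) then give $\|\mathbb E_t\widehat B_t-B(U_t)\|\lesssim d^{-1/2}+\sqrt\gamma$ w.o.p.

For all unit weights, $\mathbb E[r^2\mid h_j]\le C(1+h_j^2)$. Hence $\|\mathbb E_t\widehat B_t\|\le C$ and $\mathbb E_t\|\widehat B_tv\|^2\le C\sqrt d\,\|v\|^2$ for every fixed $v$. Apply Lemma 10 to the maps $Z\mapsto Z\widehat B_t$, starting from $\eta x^*c^{*\top}$:
$$\frac1m\mathbb E\|\mathrm{Emb}(z^*)-\eta x^*\bar c^\top\|_F^2\lesssim S^2(\gamma+1/d).$$
For $Z$ independent of $z^{\rm val}$, Hölder's inequality gives
$$\mathbb E_{z^{\rm val}}\langle\nabla\ell(W_n,z^{\rm val}),Z\rangle^2\le C\|Z\|_F^2/m.$$
So we may replace the embedding in (2) by $\eta x^*\bar c^\top$.

It remains to replace $W_n$ by $U_n$ in the validation gradient. By Lemmas 8(b) and 9(a), this has squared cost $\lesssim S^2(\gamma+\sqrt\gamma/m)\lesssim\epsilon^2$. This proves (11), and with it the theorem. ∎

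### B.6 Proof of Theorem 4

**Lemma 11.** $\ \mathbb E\,\frac1m\sum_j\|\Delta_{n,j}\|\gtrsim D$.

*Proof.* Fix $j$. Let $X_t=\|\Delta_{t,j}\|$, let $e_t$ be a unit vector along $\Delta_{t,j}$, and let $v_t=\Delta_{t+1,j}-\Delta_{t,j}$. Write
$$X_{t+1}=X_t+\langle e_t,v_t\rangle+I_t,\qquad I_t\ge\frac{\|v_t^\perp\|^2}{2(X_t+\|v_t\|)}\ge0,$$
where $v_t^\perp$ is the component of $v_t$ orthogonal to $e_t$.

Because of the label noise, any residual exceeds a small constant in absolute value with probability at least $0.99$, conditionally on $x$. By (7), $X_{t_*+1}\ge c_0S$ with probability at least $1/3$, for some constant $c_0\le1$.

*Growth.* Suppose $X_t\ge c_0S/2$. Gate $j$ differs between the runs with probability at least $cX_t$. On that event, $v_t$ is $\pm\eta a_j\tilde r x_t$ plus a vector of norm $\lesssim\eta$, where $\tilde r$ is the residual of the run whose gate is on. With conditional probability at least $1/2$, we then have $\|v_t^\perp\|\ge\|v_t\|/2\ge cS$. Consequently $Y_t=\min(I_t/S,1)$ satisfies
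$$S\,\mathbb E_tY_t\ge c\,\frac{X_tS^2}{X_t+S}\ge c_1\eta\gamma .$$
Since $Y_t\in[0,1]$, the process $\exp(\sum_{i<t}(\frac12\mathbb E_iY_i-Y_i))$ is a supermartingale. All such sums start at $t_*+1$. With probability at least $1-e^{-3}$, simultaneously for all $t$,
$$\sum_{i<t}I_i\ge\frac S2\sum_{i<t}\mathbb E_iY_i-3S.$$
Put $\Sigma_t=c_0S+\sum_{i<t}I_i\ge c_0S$. On this event, as long as all earlier $X_i$ are at least $c_0S/2$,
$$\Sigma_t\ge c_0S+\frac{c_0}6\Big(\frac{c_1\gamma\tau_t}2-3S\Big)\ge c_2D_t.$$

*Errors.* By (6) and Lemma 9(b), $\mathbb E|\langle e_t,v_t\rangle|\lesssim\eta D_t$. Let $t_1\le n$ be the last time with $\tau_{t_1}\le\log^{-C_1}d$. For a large constant $C_1$, Markov's inequality gives
$$\sum_{i<t_1}|\langle e_i,v_i\rangle|/D_i\le c_2/2$$
with probability at least $0.95$. As $D_i$ is increasing, this implies $\sum_{i<t}|\langle e_i,v_i\rangle|\le c_2D_t/2$ for every $t\le t_1$.

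The three events hold together with probability at least $1/5$. On their intersection, induction gives $X_t\ge\Sigma_t/2\ge c_0S/2$ for all $t\le t_1$. Hence $\mathbb EX_{t_1}\ge cD_{t_1}$.

*Persistence.* Let $\bar X_t$ be the average column norm of $\Delta_t$. Jensen's inequality, (8), (9) and regularity give
$$\mathbb E\bar X_{t+1}\ge(1-C\eta)\,\mathbb E\bar X_t-\eta\chi\log^Cd .$$
Since $\chi\log^Cd=o(S)$, we conclude that $\mathbb E\bar X_n\ge cD_{t_1}\gtrsim D$. ∎

**Part (a).** Averaging over the validation label noise gives $\mathbb E\,\mathrm{TSLOO}^2\ge\operatorname{Var}(\zeta)\,\mathbb E(f_{W'_n}-f_{W_n})^2$. By Lemmas 8(c) and 11, this is $\gtrsim N^2$, which is the first claim.

Next we show that, for deterministic $A$,
$$cS\,|a^\top Aa|/m\ \le\ \|Q(A)\|_{L^2}\ \le\ CS\|A\|.\tag{13}$$
Explicitly, with validation gates taken at $U_n$,
$$Q(A)=\frac\eta m\,\bar r\,r_{t_*}\langle x^*,x^{\rm val}\rangle\sum_{j,l}a_ja_lA_{jl}\,s_j^{\rm val}s_{t_*,l}.$$
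Hölder's inequality gives the upper bound. For the lower bound, pair $Q(A)$ with $\zeta^*\zeta^{\rm val}\langle x^*,x^{\rm val}\rangle$, whose $L^2$ norm is $\operatorname{Var}(\zeta)\sqrt d$. Every gate satisfies $\mathbb E[s_jxx^\top]=I/2$, so the inner product equals $\eta d\operatorname{Var}(\zeta)^2a^\top Aa/(4m)$. This proves (13).

By (13) and Step 5, whose errors are all $\lesssim S$, we have $\|\widehat{\mathrm{TSLOO}}\|_{L^2}\lesssim S$. By (11), $\|\mathrm{TSLOO}\|_{L^2}\lesssim S+N$.

Finally, $\|\Psi-I\|\le C\tau$, so $\|Q(\Psi)\|_{L^2}\ge cS$ for $\tau\le\tau_0$. Then (11) yields
$$cS\le\|\mathrm{TSLOO}\|_{L^2}+N\log^Cd+o(S).$$
Together with $N\lesssim\|\mathrm{TSLOO}\|_{L^2}$, this gives $S+N\lesssim\|\mathrm{TSLOO}\|_{L^2}$.

**Part (b).** Abbreviate $\ell(W)=\ell(W,z^{\rm val})$, and let $V_t=\mathbb E[\ell(W_n)\mid z_{<t},z^{\rm val}]$. Given $z_{\le t}$, the final weights of the run that skips step $t$ have the law of $W_{n-1}$ given $z_{<t}$. Thus, for $t_*=t$,
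$$\mathbb E[\mathrm{TSLOO}\mid z_{\le t},z^{\rm val}]=\mathbb E[\ell(W_{n-1})-\ell(W_n)\mid z_{<t},z^{\rm val}]-(V_{t+1}-V_t).$$
The first term has $L^2$ norm $\lesssim S$, since $|W_n-W_{n-1}|\lesssim S$. For the second, orthogonality and Lemma 9(a) give
$$\frac1n\sum_t\mathbb E(V_{t+1}-V_t)^2\le\frac1n\mathbb E\big(\ell(W_n)-\ell(U_n)\big)^2\lesssim\frac\gamma n\le CS^2.$$
By Cauchy–Schwarz, $(\mathbb E[P\cdot\mathrm{TSLOO}])^2\lesssim S^2\,\mathbb EP^2$. For a uniform position, part (a) gives $\mathbb E\,\mathrm{TSLOO}^2\gtrsim S^2d/m$. Combining the two proves the claim. ∎

### B.7 Proof of Theorem 6

With the gates held fixed, the derivative of $g_j$ in direction $Z$ is
$$\partial g_j[Z]=a_js_jP_jx\,\frac1m\sum_la_ls_l\langle Z_l,x\rangle-a_jrs_j\big(h_jZ_j+\langle Z_j,x\rangle w_j\big).$$
Let $H^0(W)$ be its expectation. The matrix $\mathbb E[s_js_lxx^\top]-\mathbb E[s_js_l]I$ has rank at most two and bounded norm. Hence $H^0(W)$ is regular for all unit weights, with bulk
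$$B^0_{jl}=\frac{a_ja_l}m\mathbb E[s_js_l]-\mathbf 1_{j=l}\,a_j\mathbb E[r\sigma(h_j)].$$
By (12), $B(U_t)-B^0(U_t)=\operatorname{diag}(\kappa_{t,j})$.

Write the Jacobian of step $t$ as $I-\eta\widehat M_t$, using the extension $w_j^+=(w_j-\eta g_j)(1+\eta^2\|g_j\|^2)^{-1/2}$. For all unit weights, Hölder's inequality bounds any fixed $L^q$ norm of $\|\partial g_j[Z]\|$ by $C(\|Z_j\|+\frac{\sqrt d}m\sum_l\|Z_l\|)$. It follows that normalization changes $\widehat M_tZ$ by at most $C\gamma\|Z\|_F$ in $L^2$, and that
$$\eta\,\mathbb E_t\|\widehat M_tZ\|_F^2\le C\gamma\|Z\|_F^2.$$
By Lemma 9(a), residuals and pre-activations at $W_t$ and $U_t$ differ by $\lesssim\sqrt\gamma$, and each gate differs with probability $\lesssim\sqrt\gamma$. Testing each block against unit vectors therefore gives $\|\mathbb E_t\widehat M_t-H^0(U_t)\|\lesssim\sqrt\gamma$ w.o.p., as a map in Frobenius norm.

The initial derivative $\partial_\varepsilon W_{t_*+1}(0)$ equals $\eta x^*c^{*\top}$ up to columns $\lesssim\eta$. Lemma 10, regularity and the end of Step 5 now give
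$$\mathrm{Unroll}\approx Q(\Psi^0),\qquad\Psi^0=(I-\eta B^0(U_{n-1}))\cdots(I-\eta B^0(U_{t_*+1})).$$
The error here is also $\lesssim S$ at every width. With (13), this proves $\mathbb E\,\mathrm{Unroll}^2\lesssim S^2$.

If $m\ge d^{1+\delta}$ and $\eta\le d^{-1-\delta}$, then $\epsilon\log^Cd=o(S)$. By (11) and (13), $\|\mathrm{TSLOO}\|_{L^2}\le CS$ and
$$\|\mathrm{TSLOO}-\mathrm{Unroll}\|_{L^2}=\|Q(\Psi-\Psi^0)\|_{L^2}+o(S).$$
Expanding the two products gives, in operator norm,
$$\Psi-\Psi^0=-\eta\sum_{t_*<t<n}\operatorname{diag}(\kappa_{t,j})+O(\tau^2).$$
The lower bound in (13) completes the proof. ∎

### B.8 Proof of Proposition 2

Constants in this proof depend only on $K$ and $T$. Fix $i$ and put $e=u_i(0)$. The seminorm $\Theta(e)=\sum_{k\ge1}k\|T_k[e]\|$ is $K$-Lipschitz and has mean at most $K/\sqrt d$. By concentration on the sphere, w.o.p. and for all $i$,
$$\Theta(e)+\max_{j\ne i}|\langle u_j(0),e\rangle|\lesssim d^{-1/2}.$$
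Formula (4) holds for all unit weights, and $|\mathcal K'|\le1/2$. Writing $\beta_j=\langle u_j,e\rangle$, it gives
$$|\dot\beta_j|\le C\Big(|\beta_j|+\frac1m\sum_l|\beta_l|+\Theta(e)\Big).$$
Since $|\beta_i|\le1$, Gronwall's inequality yields $\max_{j\ne i}|\beta_j|\le C/m+o(1)$ on $[0,T]$. The same differential inequality, with $\beta_i(0)=1$, then yields $\beta_i\ge e^{-CT}-C/m-o(1)$.

For $m\ge m_0$ and large $d$, it follows that $\|u_i\pm u_j\|\ge\beta_i-|\beta_j|\ge c$ for all $j\ne i$. This is (A3) with $\rho=1-c^2/2$. ∎
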